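# When Groups Opt Out: The Price of Leaving Prediction and Explanation Unchanged

Claude

*Autonomous unpublished manuscript*

## Abstract

When a group is harmed by personalization, or declines it, the standard remedy is to give that group the generic model's predictions. We ask whether the model can also give it back the generic explanations, and at what cost to everyone else. For Shapley explanations with independent inputs, we characterize all models that leave a given set of groups untouched. We then compute how much prediction benefit such models can keep when each of the $2^k$ groups defined by $k$ balanced binary attributes opts out with probability $q$. If only predictions must be restored, the expected fraction kept is $1-q$. If explanations must be restored too, there is a phase transition. For additive attribute effects and $q=2\lambda/k^2$, the fraction tends to $1/(1-2\ln(1-\lambda))$ when $\lambda<1$, and to zero when $\lambda\ge1$. Interactions between features and attributes are lost earlier, at $q$ of order $k^{-3}$, and we find their limit as well. A vanishing share of the population can therefore remove almost all the benefit of personalization, however the model is redesigned.

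## 1 Introduction

Clinical models are often personalized with attributes such as age, sex or genetic markers. Personalization can improve overall accuracy while harming particular groups (Suriyakumar et al., 2023), and some users do not want it at all. For prediction, both problems have a simple solution: return these groups to the generic model (Joren et al., 2023). Their error is then what it was before, and the other groups lose nothing.

However, users receive explanations as well as predictions. Cornelis et al. (2026) show that personalization can affect the two differently. They propose to audit both, by applying an attribution method to the personalized model and scoring its output for each group. Such a method masks inputs, including the attributes, so one group's explanation depends on how the model treats other groups. A patient whose predictions have been returned to the generic model may still be told that race was the main reason for their score.

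A designer could try to cancel this effect by adjusting the model on the remaining groups. This leads to our question: *can a model personalize for some groups while leaving both prediction and explanation unchanged for the others, and how much benefit remains?*

**Contributions.** We answer this question for Shapley explanations with independent inputs, placing no restriction on the personalized model.

1. We characterize the models that leave a set of groups untouched, and the sets that rule out personalization altogether. A well-placed fraction $(1+o(1))/k$ of the groups is enough, and for a random set the threshold is one half (Section 4).
2. We determine the limiting benefit that survives random opt-outs, for every order of interaction. Effects of the attributes alone vanish at the critical probability $2/k^2$. Interactions with features decay at scale $k^{-3}$ (Section 5).
3. We show that the additive law persists when small changes in explanation are tolerated. We also give a bound valid for every $k$ and work through small designs (Sections 5.2 and 6).

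Overall, an opt-out that covers explanations has to be built into the explainer. Building it into the model is too costly, even when very few groups use it.

## 2 Related Work

**Theory.** Monteiro Paes et al. (2022) introduce the Benefit of Personalization (BoP) and study when it can be tested. Cornelis et al. (2026), the closest work to ours, extend it to explanation. They also prove that, in an additive model, unchanged explanation scores imply unchanged prediction error. Neither paper considers opting out. Ustun et al. (2019) and Joren et al. (2023) protect groups by assigning them separate models or letting them withhold attributes. Their guarantees concern prediction.

**Explanations.** Explanation quality can differ across groups (Balagopalan et al., 2022; Dai et al., 2022). Slack et al. (2020) steer attributions by changing a model off the data distribution. In our setting every combination of attributes is a real group, so steering affects someone's predictions. Bilodeau et al. (2024) show how little the attribution at one input reveals about local model behavior. We find that attributions on a small share of the groups strongly constrain the whole model.

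**Link to Potential Theory.** The formula for Shapley values in terms of a functional decomposition is known (Owen, 2014; Bordt and von Luxburg, 2023). Writing them as differences of a potential goes back to Hart and Mas-Colell (1989), and Stern and Tettenhorst (2019) relate them to a Laplacian on coalitions. We use a potential on inputs. The cumulative effect of many small constraints is analogous to the "crushed ice" problem (Rauch and Taylor, 1975). Our comparison of clusters with a branching process is standard in hypercube percolation (Ajtai et al., 1982).

## 3 Background: Benefit of Personalization and Exemption

Let $Z=(X_1,\dots,X_t,S_1,\dots,S_k)$ collect the features $X$ and the binary attributes $S$. As in the additive analysis of Cornelis et al. (2026), all coordinates are independent. Each group $s\in\mathcal S=\{-1,1\}^k$ has positive probability. Norms and inner products are those of $L^2$.

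For a square-integrable outcome $Y$, the *generic model* is $h_0=\mathbb E[Y\mid X]$. A *personalized model* is any $h_p=h_0+f$ with $f\in L^2(Z)$. The Bayes optimal choice is $f^*=\mathbb E[Y\mid Z]-h_0$.

**Cost.** The prediction cost of a model $h$ for group $s$ is $\mathbb E[(h(Z)-Y)^2\mid S=s]$.

**Cost for Explainability.** Inputs are masked by averaging, so $h(Z_J)=\mathbb E[h\mid Z_J]$. The attribution $\phi_i(h;z)$ is the Shapley value of input $i$ in the game $J\mapsto h(z_J)$ (Lundberg and Lee, 2017). Given a budget $1\le r\le t$, the explanation $J$ consists of the $r$ inputs with largest $|\phi_i|$. Ties go to the earlier coordinate of $Z$. The sufficiency and incomprehensiveness costs are
$$\mathbb E[(h(Z)-h(Z_J))^2\mid S=s]\qquad\text{and}\qquad-\mathbb E[(h(Z)-h(Z_{\setminus J}))^2\mid S=s].$$

**Benefit of Personalization.** For each cost, $\text{G-BoP}(s)$ is the cost of $h_0$ minus that of $h_p$. A negative value means harm. We use the subscripts $P$, suff and incomp, and put $\gamma_P=\min_s\text{G-BoP}_P(s)$. The prediction benefit for the whole population is
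$$\text{BoP}_P=2\langle f,f^*\rangle-\|f\|^2,\tag{1}$$
whose maximum is $\|f^*\|^2$.

**Definition 3.1 (Exemption).** The model $h_p$ *exempts* group $s$ if, almost surely in $X$:

1. its prediction is generic, that is, $h_p(X,s)=h_0(X)$;
2. its attributions at $(X,s)$ equal those of $h_0$ on the features and are zero on the attributes;
3. masking all attributes returns the generic model, that is, $\mathbb E[h_p\mid X]=h_0$.

The third condition does not depend on $s$, and the Bayes optimal model satisfies it.

*Remark.* We follow the protocol of Cornelis et al. (2026), in which the explainer sees only the deployed function. Suppose such an explainer gave the attributes zero credit whenever a group's predictions agreed with some generic model. Since $h_p(\cdot,s)$ is itself a model of $X$ alone, it would never credit an attribute for anyone.

## 4 Impact of Opting Out on Prediction and Explanation

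This section relates exemption to harm and identifies the models that provide it. Proofs are in Appendix A.

**Restoring Predictions Does Not Remove Explanation Harm.** It can even increase that harm.

**Example 1.** Let $X_1,S_1,S_2$ be uniform signs, $Y=X_1+2S_1$ and $r=1$. The generic model has sufficiency cost $0$. The Bayes optimal personalized model is explained by $S_1$ and has cost $1$. Now return group $(1,1)$ to the generic prediction. The model becomes
$$X_1-\tfrac12+\tfrac32S_1-\tfrac12S_2-\tfrac12S_1S_2 .$$
This group's attributions are $(X_1,\frac54,-\frac34)$, so its explanation is still $S_1$. Its sufficiency cost is now $\mathbb E(X_1-1)^2=2$. The group has lost its prediction benefit, and its explanation harm has doubled.

The next theorem shows that exemption is exactly what protects such a group regardless of the generic model. For group-specific intercepts in a Gaussian linear model, it is necessary even when the generic model is fixed.

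**Theorem 4.1.** *Let $h_p=h_0+f$ with $f(\cdot,s)=0$.*

*(a) If $h_p$ exempts $s$, all three group benefits of $s$ are zero, for every budget.*

*(b) If it does not, there are a budget and a generic model $g$, possibly using one more independent feature, such that replacing $g$ by $g+f$ harms $s$ in sufficiency.*

*(c) Suppose $h_0=\sum_{i\le t}\alpha_iX_i$ with standard Gaussian features and all $\alpha_i\ne0$. Suppose also that $r=t$ and that $f$ depends only on $S$. Then $\text{G-BoP}_{\rm suff}(s)\ge0$ if and only if $h_p$ exempts $s$.*

**Exempting a Group Constrains the Other Groups.** Let $E_i$ average out input $i$, and put $L=\sum_i(I-E_i)$. Write $s^i$ for $s$ with attribute $i$ flipped, and call $N(s)=\{s,s^1,\dots,s^k\}$ the *ball* of $s$.

**Theorem 4.2.** *The model $h_0+f$ exempts every group in a nonempty set $O$ if and only if $f=Lu$, where $\mathbb E[u\mid X]=0$ and, for each $s\in O$, the function $u(X,S)$ is almost surely constant on the event $\{S\in N(s)\}$.*

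We call $u$ the *potential*. Overlapping balls must share their constant, so constraints can spread through $\mathcal S$. Call $O$ a *veto set* if $h_0$ is the only model that exempts it. Let $G_O$ be the graph on $\mathcal S$ whose edges are the pairs $\{s,s^i\}$ with $s\in O$.

**Corollary 4.3.** *A set $O$ is a veto set if and only if $G_O$ is connected. As $k\to\infty$, the smallest veto set has $(1+o(1))2^k/k$ groups. If groups join $O$ independently with a fixed probability $q$, the probability of a veto tends to $0$ for $q<1/2$ and to $1$ for $q>1/2$.*

These sets are known in graph theory as weakly connected dominating sets (Dunbar et al., 1997).

**Exempting One Group Can Force Harm on Another.** This happens, for instance, whenever one attribute outweighs all the others in an additive model.

**Proposition 4.4.** *Suppose $f^*$ depends only on $S$, and $s_1f^*(s)>0$ for every $s$. If $h_p\neq h_0$ exempts at least one group, then $\gamma_P<0$.*

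## 5 Pricing Exemption

Outside veto sets, some personalization is possible. We now ask how useful it can be.

### 5.1 The Benefit That Survives

Assume that $S$ is uniform, and let each group join $O$ independently with probability $q$. The designer sees $O$, knows the data distribution, and may choose any model. Define
$$\mathcal B(O)=\max\{\text{BoP}_P:\ h_p\text{ exempts every group in }O\}.$$
If only predictions had to be restored, the expected maximum would be $(1-q)\|f^*\|^2$.

Write $f^*=\sum_Cf^*_C$ for the Hoeffding (functional ANOVA) decomposition. Let $W_{\ell,j}$ be the sum of $\|f_C^*\|^2$ over the sets $C$ with $\ell$ features and $j$ attributes. Then $\|f^*\|^2=\sum_{\ell\ge0,\,j\ge1}W_{\ell,j}$.

**Theorem 5.1.** *There are numbers $\rho_{\ell,j}=\rho_{\ell,j}(k,q)\in[0,1]$, independent of $f^*$ and of the law of $X$, such that*
$$\mathbb E\,\mathcal B(O)=\sum_{\ell\ge0,\ j\ge1}\rho_{\ell,j}W_{\ell,j}.$$
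*Fix $\ell$ and $j$, and let $k\to\infty$.*

*(a) If $qk^2/2\to\lambda\in[0,\infty]$, then*
$$\rho_{0,j}\longrightarrow\begin{cases}\dfrac{j}{j-2\ln(1-\lambda)},&\lambda<1,\\[2mm]0,&\lambda\ge1.\end{cases}$$

*(b) If $\ell\ge1$ and $qk^3/4\to\mu\in[0,\infty]$, then*
$$\rho_{\ell,j}\longrightarrow\frac{(\ell+j)^2}{(\ell+j)^2+\mu}.$$

The proof is in Appendix B. The two scales arise as follows. Changing the potential by one unit on a single group changes that group's prediction by about $k/2$. An interaction with features must be erased on all $k$ neighbors of an exempt group, at a squared cost of about $k^3/4$. An effect of the attributes alone needs only to be made constant on the ball, which alters about $j$ neighbors. However, each exempt ball overlaps about $\lambda$ others. Whole clusters must then share one constant, and the cost diverges as $\lambda$ approaches $1$.

**Corollary 5.2.** *Suppose $\mathbb E[Y\mid Z]=h_0(X)+\sum_i\beta_iS_i$ with $\beta\ne0$, and $qk^2/2\to\lambda$. Whatever the coefficients, the expected fraction of the benefit that can be kept tends to*
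$$\frac1{1-2\ln(1-\lambda)}\ \text{ if }\lambda<1,\qquad\text{and to }0\text{ if }\lambda\ge1 .$$

This is the case $\ell=0$, $j=1$. The optimal model may harm groups that remain personalized, and forbidding this can only lower the benefit.

### 5.2 Practical Considerations

**Approximate Exemption.** The transition does not rely on exact equality of explanations. Let $\bar\phi_i(s)=\mathbb E_X\,\phi_{S_i}(h_p;X,s)$ be the mean attribution of attribute $i$ in group $s$.

**Theorem 5.3.** *Corollary 5.2 remains true if exemption is replaced by the sole requirement that $|\bar\phi_i(s)|\le\tau$ for all $i$ and all $s\in O$, where $\tau\|\beta\|_1/\|\beta\|_2^2\to0$.*

When the nonzero coefficients have comparable sizes, the tolerance need only be small relative to one of them.

**Finitely Many Attributes.** The next result holds for every $k$. It shows that, on average, groups that opt out are assigned nearly the same main effect of each attribute as the whole population.

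**Proposition 5.4.** *For every $k$, $q>0$ and $i$, there is a quantity $\Delta_i(O)$ with $\mathbb E\Delta_i^2\le4/(qk(k+1))$ such that, for all $f$ simultaneously,*
$$\Big|\frac1{q2^k}\sum_{s\in O}s_i\bar\phi_i(s)-\mathbb E[S_if]\Big|\le\Delta_i(O)\,\|f\|.$$
*Moreover, $\rho_{0,1}\le1/(1+qk(k+1)/4)$.*

Both results are proved in Appendix C.

## 6 Case Studies: Opting Out in Small Designs

**Two Attributes.** Take two balanced attributes with $f^*=S_1+S_2$, and let group $(1,1)$ opt out. By Theorem 4.2, the potential is constant outside group $(-1,-1)$, so only one parameter remains. Maximizing (1) gives the last row of Table 1.

| Model | $f(1,1)$ | $f(1,-1)$ | $f(-1,1)$ | $f(-1,-1)$ | $\text{BoP}_P$ | $\gamma_P$ |
|---|---|---|---|---|---|---|
| Bayes optimal | 2 | 0 | 0 | −2 | 2 | 0 |
| Prediction restored | 0 | 0 | 0 | −2 | 1 | 0 |
| Best exempting model | 0 | 2/3 | 2/3 | −4/3 | 2/3 | −4/9 |

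*Table 1: The effect of one opt-out among four groups.*

**Insight: Other groups pay for an exemption.** The two middle groups needed no personalization. They now receive worse predictions so that the first group's explanation stays unchanged.

**Insight: A single demographic category is a veto set.** If all groups with $S_1=1$ opt out, then $G_O$ is connected for every $k$. No personalization remains possible, even on the other attributes and within the other half of the population.

**Insight: The loss is large at moderate $k$.** Suppose effects are additive and $q=0.1$. Restoring predictions keeps 90% of the benefit in expectation. By Proposition 5.4, exemption keeps at most 27% when $k=10$ and at most 9% when $k=20$.

## Concluding Remarks

Opting out of personalized predictions affects only those who opt out. Restoring their Shapley explanations constrains the whole model, and for additive effects a share $2/k^2$ of the groups asymptotically removes all the benefit. A system that offers this choice should tell the explainer who has opted out and explain their predictions with $h_0$. Audits should then evaluate that combined procedure.

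**Limitations & Future Work.** We assume independent inputs, squared loss, and exact Shapley values with masking by averaging. Section 5 also assumes balanced attributes and independent opt-outs, and Theorem 5.1 gives no rate of convergence. Outside the setting of Theorem 4.1(c), exemption can be stronger than avoiding harm for one fixed generic model. Dependent attributes, fixed baselines and gradient-based explainers remain to be studied.

## A Proofs on Exemption and Harm

In the Hoeffding decomposition $h=\sum_Ch_C$, we have $E_ih_C=0$ for $i\in C$ and $E_ih_C=h_C$ otherwise. Hence $Lh_C=|C|h_C$ and $h(z_J)=\sum_{C\subseteq J}h_C(z)$. The Shapley value divides each term equally among the members of $C$, so
$$\phi_i(h)=\sum_{C\ni i}\frac{h_C}{|C|},\qquad\text{and therefore}\qquad\phi_i(Lu)=(I-E_i)u.\tag{2}$$
Averaging over $X$ removes every term that contains a feature. Thus the mean attribution $\bar\phi_i(s)=\mathbb E_X\phi_{S_i}(h_p;X,s)$ is the attribution of attribute $i$ in the function $\bar f=\mathbb E[f\mid S]$.

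### A.1 Proof for Theorem 4.1

**(a)** The predictions agree. The attributes have zero attribution and lose ties, so both models select the same set $J$ of features. Condition 3 gives $h_p(Z_J)=h_0(X_J)$. Removing $J$ leaves $S=s$ in place, so condition 1 gives $h_p(Z_{\setminus J})=h_0(X_{\setminus J})$. All three costs agree.

**(b)** Suppose condition 2 fails. For some $\alpha>0$, the event $\{\max_i|\phi_i(f;X,s)|>\alpha\}$ has positive probability. Take a new uniform sign $X_0$, the model $g=\alpha X_0$, and $r=1$. Then $g$ has sufficiency cost zero. On the event above, the input selected for $g+f$ is not $X_0$ and does not depend on $X_0$. The residual is $\alpha X_0$ plus a function of $X$, so its mean square given $X$ is at least $\alpha^2$. The cost is therefore positive.

If condition 2 holds and condition 3 fails, take $g=h_0$ and $r=t$. Both models select all the features. Their costs are $0$ and $\|\mathbb E[f\mid X]\|^2>0$.

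**(c)** One direction is (a). For the other, note that the generic cost is zero. Suppose some attribute has nonzero attribution at $s$. With positive probability it outranks $X_1$, and then $J$ omits a feature. For each fixed such $J$, the residual is a constant plus the sum of $\alpha_iX_i$ over the omitted features. This is almost surely nonzero, so the group is harmed.

Hence no harm implies condition 2. Attributions sum to $f(s)-\mathbb Ef$, so $\mathbb Ef=0$, which is condition 3. ∎

### A.2 Proof for Theorem 4.2

Condition 3 says that $f_C=0$ whenever $C$ contains no attribute. Equivalently, $f=Lu$ with $\mathbb E[u\mid X]=0$, and then $u=\sum_{C\neq\emptyset} f_C/|C|$.

By (2), condition 2 says that $(I-E_i)u$ vanishes on group $s$ for every input $i$. For the features together, this means that $u(\cdot,s)$ is almost surely constant. For attribute $i$,
$$(I-E_i)u(x,s)=\Pr(S_i\ne s_i)\,\big(u(x,s)-u(x,s^i)\big),$$
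so it means that $u(\cdot,s^i)=u(\cdot,s)$. Finally, summing $(I-E_i)u(\cdot,s)=0$ over $i$ gives condition 1. ∎

### A.3 Proof for Corollary 4.3

Two balls meet exactly when their centers are within Hamming distance $2$. Join two members of $O$ in that case, and call the resulting components *clusters*. The components of $G_O$ are its isolated vertices and the sets $N(T)=\bigcup_{s\in T}N(s)$, one for each cluster $T$.

**Characterization.** If $G_O$ is connected, the potential is constant, so $f=0$. Otherwise, for a component $K$, the potential $u=\mathbf 1_K(S)-\Pr(S\in K)$ is admissible and $Lu\ne0$.

**Minimum size.** The graph $G_O$ has at most $k|O|$ edges, and it needs $2^k-1$ to be connected. Conversely, Griggs (2019, Theorem 1.2) proves that the cube has a connected set of $(1+o(1))2^k/k$ vertices whose balls cover it. This is a veto set.

**Random sets.** Let $q<1/2$. A greedy choice gives at least $2^k/(k+1)^2$ disjoint balls. Each misses $O$ independently with probability $(1-q)^{k+1}$. With probability tending to one some ball does, and its center is isolated in $G_O$.

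Let $q>1/2$. Every ball meets $O$, except with probability at most $2^k(1-q)^{k+1}\to0$. Now consider $s,s'$ at distance $3$, say $s'=s^{123}$. For each pair $\{a,b\}$ of other coordinates, the triple $s^{ab},s^{ab12},s^{ab123}$ links $s$ to $s'$ by steps of length at most $2$. These triples are disjoint. So every such $s,s'$ has a triple inside $O$, except with probability at most $4^k(1-q^3)^{\binom{k-3}2}\to0$.

On these two events, members of $O$ within distance $3$ share a cluster. Any two adjacent groups lie in the balls of two such members, so $G_O$ is connected. ∎

### A.4 Proof for Proposition 4.4

Suppose $\gamma_P\ge0$. For every group $z$,
$$2f^*(z)\bar f(z)\ge\mathbb E[f^2\mid S=z],\tag{3}$$
so $z_1\bar f(z)\ge0$. Let $s$ be exempt. The marginal contribution of attribute $1$ to a set $J$ of other attributes, in the function $\bar f$, is
$$s_1\Pr(S_1\ne s_1)\;\mathbb E\big[\bar f(1,S_{-1})-\bar f(-1,S_{-1})\mid S_J=s_J\big].$$
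Each expectation is nonnegative. Since $\bar\phi_1(s)=0$ and all Shapley weights are positive, the term with $J=\emptyset$ vanishes. Hence $\bar f=0$, and (3) gives $f=0$. ∎

## B Proof of Theorem 5.1

### B.1 Reduction to the cube

Choose an orthonormal basis $(e_a)$ of $L^2(X)$ with $e_0=1$ and each $e_a$ in a single Hoeffding component, involving $\ell(a)$ features. Write $u=\sum_ae_a(X)u_a(S)$, and likewise for $f^*$.

Let $\chi_B=\prod_{i\in B}S_i$. The operator $L$ acts on $u_a$ as $L_{\ell(a)}$, where
$$L_\ell\chi_B=(\ell+|B|)\chi_B.$$
We invert $L_0$ on mean-zero functions only. Define the following orthogonal projections on functions of $S$.

- For $\ell\ge1$, $Q_\ell$ is multiplication by the indicator of $N(O)$.
- For $\ell=0$, $Q_0=\sum_TQ_T$, summed over clusters. Here $Q_Tv$ equals $v$ minus its average over $N(T)$ on that set, and is zero elsewhere.

By Theorem 4.2, $u$ is admissible exactly when each $u_a$ has mean zero and $Q_{\ell(a)}u_a=0$. Let $\Pi_\ell$ be the orthogonal projection onto
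$$V_\ell=\{L_\ell v:\ v\text{ has mean zero and }Q_\ell v=0\}.$$
Then (1) gives $\mathcal B(O)=\sum_a\|\Pi_{\ell(a)}f^*_a\|^2$. This also holds for empty $O$.

From now on, $\mathbb E$ averages over $O$. Call an operator that depends on $O$ *equivariant* if applying a symmetry of the cube to $O$ conjugates the operator by that symmetry. Its expectation commutes with sign flips and coordinate permutations. It is therefore diagonal in the basis $(\chi_B)$, with eigenvalues depending only on $|B|$. Applying this to $\Pi_\ell$ proves the first claim, with
$$\rho_{\ell,j}=\mathbb E\|\Pi_\ell\chi_B\|^2,\qquad|B|=j.$$

The space $V_\ell$ shrinks as $O$ grows, so $\rho_{\ell,j}$ is nonincreasing in $q$. It therefore suffices to treat $0<\lambda<1$ and $0<\mu<\infty$, since the claimed limits approach $1$ and $0$ at the ends of these intervals.

### B.2 Upper and lower bounds from local projections

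Fix $\chi=\chi_B$ with $|B|=j$, and put $m=\ell+j$. Call an equivariant orthogonal projection $Q$ *local* if $|Q\chi|\le2$ and $(Q\chi)(z)$ is determined by the part of $O$ within distance $R$ of $z$, with $R$ independent of $k$. When $\ell=0$, we also require $Q1=0$.

**Lemma B.1.** *Let $Q$ be local, let $\sigma=\mathbb E\|Q\chi\|^2$, and suppose $k^2\sigma/4\to c\in(0,\infty)$. Put $w=\sigma^{-1}L_\ell^{-1}Q\chi$. Then*
$$\mathbb E\|L_\ell Q\chi\|^2\to c,\qquad\mathbb E\langle w,\chi\rangle=\frac1m,\qquad\mathbb E\|w\|^2\to\frac1{m^2}+\frac1c.$$

*Proof.* Equivariance gives $\mathbb EQ\chi=\sigma\chi$, which proves the middle claim. The random function $\eta=Q\chi-\sigma\chi$ has $\mathbb E\eta=0$ and $\mathbb E\|\eta\|^2=\sigma-\sigma^2$.

The covariance of $\eta(z)$ and $\eta(z')$ is at most $4$ in absolute value, and it vanishes beyond distance $2R$. So, for every $C$,
$$\mathbb E\langle\eta,\chi_C\rangle^2\le4(k+1)^{2R}2^{-k}.$$
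By Hoeffding's inequality, at most $2^{k+1}e^{-2k^{1/3}}$ sets $C$ satisfy $\big||C|-k/2\big|>k^{2/3}$. Their total contribution to $\mathbb E\|\eta\|^2$ is smaller than every inverse power of $k$. It remains so after applying $L_\ell$ or $\sigma^{-1}L_\ell^{-1}$, whose norms are polynomial in $k$.

On all other characters, $L_\ell$ has eigenvalue $(1+o(1))k/2$. Cross terms between $\chi$ and $\eta$ have expectation zero. Hence
$$\mathbb E\|L_\ell Q\chi\|^2=m^2\sigma^2+(1+o(1))\frac{k^2\sigma}4+o(1),$$
$$\mathbb E\|w\|^2=\frac1{m^2}+(1+o(1))\frac4{k^2\sigma}+o(1).\qquad∎$$

**Lemma B.2.** *(i) If $Q$ is as in Lemma B.1 and $\ker Q_\ell\subseteq\ker Q$, then $\limsup\rho_{\ell,j}\le m^2/(m^2+c)$.*

*(ii) If $\mathbb E\|Q_\ell\chi\|^2\to0$ and $\limsup\mathbb E\|L_\ell Q_\ell\chi\|^2\le c$, then $\liminf\rho_{\ell,j}\ge m^2/(m^2+c)$.*

*Proof.* (i) For $L_\ell v\in V_\ell$, we have $\langle L_\ell v,w\rangle=\sigma^{-1}\langle Qv,\chi\rangle=0$. Thus $\|\Pi_\ell\chi\|\le\|\chi-\theta w\|$ for every $\theta$. With $\theta=mc/(m^2+c)$, Lemma B.1 gives
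$$\mathbb E\|\chi-\theta w\|^2\to\frac{m^2}{m^2+c}.\tag{4}$$

(ii) Let $\Pi'$ project onto $L_\ell(\ker Q_\ell)$. This space contains $V_\ell$ with codimension at most one. So $\Pi'-\Pi_\ell$ is an equivariant projection of trace at most one, and
$$\mathbb E\|\Pi'\chi\|^2\le\rho_{\ell,j}+\tbinom kj^{-1}.$$
The function $g=L_\ell(\chi-Q_\ell\chi)$ lies in this space. Writing $\sigma=\mathbb E\|Q_\ell\chi\|^2$, we have
$$\mathbb E\langle g,\chi\rangle=m(1-\sigma),\qquad\mathbb E\|g\|^2=m^2(1-2\sigma)+\mathbb E\|L_\ell Q_\ell\chi\|^2.$$
Now use $\|\Pi'\chi\|^2\ge2\theta\langle g,\chi\rangle-\theta^2\|g\|^2$ with $\theta=m/(m^2+c)$. ∎

### B.3 Proof for interactions with features

For $\ell\ge1$, the projection $Q_\ell$ is local with $R=1$, and $\sigma=1-(1-q)^{k+1}$. Since $qk^3/4\to\mu$, we get $k^2\sigma/4\to\mu$. Lemmas B.1 and B.2 prove part (b). ∎

### B.4 Proof for effects of the attributes alone

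Now $\ell=0$, $m=j$ and $qk^2/2\to\lambda\in(0,1)$. The projection $Q_0$ is not local, so we truncate it:
$$Q^M=\sum_{|T|\le M}Q_T,\qquad\sigma_M=\mathbb E\|Q^M\chi\|^2,\qquad\sigma=\mathbb E\|Q_0\chi\|^2.$$
The projection $Q^M$ is local with $R=2M+1$, and $\ker Q_0\subseteq\ker Q^M$. We take $k\to\infty$ first and $M\to\infty$ afterwards.

**Shape of a cluster.** Call a cluster *free* if it is a tree whose edges flip pairwise disjoint pairs of coordinates. In a free cluster, Hamming distance is twice the tree distance $d_T$.

Condition a fixed group $o$ to lie in $O$. Explore its cluster $T_o$ breadth first, stopping if more than $M$ groups are found. Suppose the part found so far is free, and consider the next group $v$ to be explored.

- Flipping two unused coordinates of $v$ gives $\binom k2-O(k)$ groups. None has been inspected, since each is at distance at least $4$ from every other group found. The number of them in $O$ converges in law to Poisson$(\lambda)$.
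- Two of these new members of $O$ share a flipped coordinate with probability $O(q^2k^3)=o(1)$.
- The other uninspected groups within distance $2$ of $v$ number $O(k)$. One of them lies in $O$ with probability $O(qk)=o(1)$.

Let $\mathcal T$ be the Galton–Watson tree with Poisson$(\lambda)$ offspring. It follows that, for each finite rooted tree, the probability that $T_o$ is a free copy of it converges to its probability under $\mathcal T$. Also, the probability that $T_o$ is not free and has at most $M$ groups tends to zero.

The size $|T_o|$ is stochastically dominated by the total progeny of a branching process with Binomial$(k(k+1)/2,q)$ offspring. The offspring mean tends to $\lambda<1$, and the offspring variance is bounded. So $\mathbb E|T_o|^2=O(1)$.

**Contribution of a cluster.** By symmetry, we may take $B$ uniformly among sets of size $j$ when computing $\sigma_M$ and $\sigma$. Let $U,U'$ be independent and uniform in $N(T)$. The average over $B$ of $2^k\|Q_T\chi_B\|^2$ is
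$$\kappa_T=2|N(T)|\,\Pr\big(\chi_B(U)\ne\chi_B(U')\big).$$
For two points at distance $h$, the probability that $\chi_B$ separates them is at most $jh/k$. For bounded $h$, it equals $jh/k+O(k^{-2})$. The set $N(T)$ has at most $(k+1)|T|$ points and diameter at most $2|T|$. Hence
$$\kappa_T\le8j|T|^2.\tag{5}$$

Let $T$ be free with $|T|\le M$. All but $O(1)$ points of $N(T)$ have a unique representation $v^i$, with $v\in T$ and $i$ an unused coordinate. For distinct unused $i,i'$, the points $v^i$ and $(v')^{i'}$ are at distance $2+2d_T(v,v')$. Therefore
$$\kappa_T=4j\sum_{v\in T}D_T(v)+o(1),\qquad D_T(v)=\frac1{|T|}\sum_{v'\in T}\big(1+d_T(v,v')\big).$$

**Sum over clusters.** We have $\sigma_M=2^{-k}\,\mathbb E\sum_{|T|\le M}\kappa_T$. Write this as a sum over $v\in O$ and use the symmetry of the cube. By (5), the clusters that are not free contribute $o(q)$. Let $D$ be the value of $D_{\mathcal T}$ at the root. Then
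$$\sigma_M=q\Big(4j\,\mathbb E\big[D\,\mathbf 1_{|\mathcal T|\le M}\big]+o(1)\Big),$$
and so
$$\frac{k^2\sigma_M}4\to c_M:=2\lambda j\,\mathbb E\big[D\,\mathbf 1_{|\mathcal T|\le M}\big].\tag{6}$$
For the large clusters, (5) gives
$$k^2(\sigma-\sigma_M)\le8jqk^2\,\mathbb E\big[|T_o|\,\mathbf 1_{|T_o|>M}\big]\le\frac{K}{M}\tag{7}$$
for all large $k$, where $K$ depends only on $j$ and $\lambda$.

**Auxiliary computation of $\mathbb ED$.** The generating function $G(y)=\mathbb Ey^{|\mathcal T|}$ satisfies $G=ye^{\lambda(G-1)}$. It increases from $0$ to $1$ on $[0,1]$, and
$$\frac{dy}y=\frac{1-\lambda G}{G}\,dG.$$
Let $n_h$ count the vertices of $\mathcal T$ at depth $h$, and put $F_h(y)=\mathbb E[n_hy^{|\mathcal T|}]$. Then $F_0=G$. Conditioning on the children of the root gives
$$F_h=\lambda ye^{\lambda(G-1)}F_{h-1}=\lambda GF_{h-1}.$$
Thus $\sum_h(1+h)F_h=G/(1-\lambda G)^2$. Since $1/|\mathcal T|=\int_0^1y^{|\mathcal T|}\,dy/y$,
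$$\mathbb ED=\int_0^1\frac{G}{(1-\lambda G)^2}\frac{dy}y=\int_0^1\frac{dG}{1-\lambda G}=-\frac{\ln(1-\lambda)}\lambda.$$
Hence $c_M$ increases to $c=-2j\ln(1-\lambda)$.

**Final result.** Lemma B.2(i) and (6) give $\limsup\rho_{0,j}\le j^2/(j^2+c_M)$ for every $M$.

In the other direction, $L_0$ has norm $k$, and $\mathbb E\|(Q_0-Q^M)\chi\|^2=\sigma-\sigma_M$. By Lemma B.1 and (7),
$$\limsup_k\big(\mathbb E\|L_0Q_0\chi\|^2\big)^{1/2}\le\sqrt{c_M}+\sqrt{K/M}.$$
Also $\sigma\to0$. Letting $M\to\infty$ and applying Lemma B.2(ii), we conclude that
$$\rho_{0,j}\to\frac{j^2}{j^2+c}=\frac j{j-2\ln(1-\lambda)}.\qquad∎$$

## C Proofs for the Practical Considerations

### C.1 Proof for Theorem 5.3

Exempting models satisfy the relaxed requirement, so only the upper bound needs proof. The relaxed optimum is also nonincreasing in $O$, so we may assume $0<\lambda<1$.

Project $f$ onto the mean-zero functions of $S$. This preserves every $\bar\phi_i$ and cannot decrease (1). We may therefore write $f=L_0v$, where by (2)
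$$|v(s)-v(s^i)|\le2\tau\qquad\text{for all }s\in O\text{ and all }i.$$
So $v$ varies by at most $4\tau$ on the ball of each $s\in O$, and by at most $4M\tau$ on $N(T)$ whenever $|T|\le M$.

Take $j=1$, and put $w=\sigma_M^{-1}L_0^{-1}Q^Mf^*$ and $\theta=c_M/(1+c_M)$. The function $Q_TS_i$ has mean zero on $N(T)$. It also satisfies $\|Q_TS_i\|_1=\|Q_TS_i\|_2^2$, because the mean absolute deviation of a $\pm1$ variable equals its variance. Hence
$$|\langle f,w\rangle|\le\frac{4M\tau}{\sigma_M}\sum_i|\beta_i|\,\|Q^MS_i\|^2.$$
The right side does not depend on $f$, and its expectation is $4M\tau\|\beta\|_1=o(\|\beta\|_2^2)$. Moreover,
$$\text{BoP}_P=2\langle f,f^*-\theta w\rangle-\|f\|^2+2\theta\langle f,w\rangle\le\|f^*-\theta w\|^2+2|\langle f,w\rangle|.$$
By equivariance, cross terms between different attributes vanish in $\mathbb E\|f^*-\theta w\|^2$. By (4), this expectation equals $\|\beta\|_2^2\big(1/(1+c_M)+o(1)\big)$. Let $k\to\infty$ and then $M\to\infty$. ∎

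### C.2 Proof for Proposition 5.4

Put $\zeta=\mathbf 1_O/q-1$. Its values are independent and centered, with variance at most $1/q$. Define
$$\xi=\sum_{B\ni i}\frac{\langle\zeta,\chi_{B\setminus\{i\}}\rangle}{|B|}\,\chi_B.$$
By (2), $s_i\bar\phi_i(s)=\sum_{B\ni i}\langle f,\chi_B\rangle\chi_{B\setminus\{i\}}(s)/|B|$. Averaging this against $1+\zeta$ gives
$$\frac1{q2^k}\sum_{s\in O}s_i\bar\phi_i(s)=\langle f,S_i+\xi\rangle.$$
So we may take $\Delta_i=\|\xi\|$. Using $(a+1)^{-2}\le2/((a+1)(a+2))$,
$$\mathbb E\|\xi\|^2\le\frac1{q2^k}\sum_{a=0}^{k-1}\frac{\binom{k-1}a}{(a+1)^2}\le\frac2{q2^k}\sum_{a=0}^{k-1}\frac{\binom{k+1}{a+2}}{k(k+1)}\le\frac4{qk(k+1)}=:\nu.$$
The identity also shows that $S_i+\xi$ is orthogonal to $V_0$. Since $\mathbb E\xi=0$,
$$\rho_{0,1}\le\min_\theta\mathbb E\|S_i-\theta(S_i+\xi)\|^2\le\min_\theta\big((1-\theta)^2+\theta^2\nu\big)=\frac1{1+qk(k+1)/4}.\qquad∎$$
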